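# Heat Potentials Versus Exponentiated Gradient: The Minimax Loss of Linear Prediction to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear prediction with the square loss, where the $N$ input variables are bounded by $X$ and the comparison vector has $L_1$ norm at most $U$ and total loss at most $K$. Kivinen and Warmuth bounded the additional loss of their EG$^\pm$ algorithm by $2UX\sqrt{K\gamma}+U^2X^2\gamma$ with $\gamma=2\ln 2N$, and asked for the optimal constants. We determine the best possible $\gamma$, uniformly in $K$, up to an additive $O(\ln\ln\ln N)$. With $L=\ln 2N$ and $\kappa=K/(UX)^2$, it is

$$2L-\ln L-\ln\Big(1+\frac{L^5}{L^3+\kappa}\Big)+O(\ln\ln L).$$

Thus, for large $N$, the bound for EG$^\pm$ can be improved at every noise level, although its leading constant cannot. In the noise-free case the minimax total loss is $U^2X^2(2\ln N-(3+o(1))\ln\ln N)$. Our algorithm mixes an update derived from the heat equation with a predictor that exploits large weights in the comparison vector. The lower bound for small $K$ uses an adversary that chooses its instances so that fitting a new outcome does not disturb the fit to the old ones.

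## 1 Introduction

This paper asks how much loss an on-line algorithm must incur when it competes with linear predictors of bounded $L_1$ norm. Consider first the noise-free case. The algorithm sees instances $\mathbf x_t\in[-1,1]^N$ and predicts outcomes $y_t=\mathbf u\cdot\mathbf x_t$, where $\mathbf u$ is unknown and $\|\mathbf u\|_1\le1$. Littlestone, Long, and Warmuth [LLW95] showed that the best achievable total squared error is of order $\ln N$. Kivinen and Warmuth [KW95, KW97] obtained the bound $2\ln2N$ with their algorithm EG$^\pm$. If $\mathbf u$ itself has total loss at most $K$, their bound becomes $(\sqrt K+\sqrt{2\ln 2N})^2$. The corresponding bound for Euclidean norms is exactly optimal [CBLW96]. Finding the optimal constants for the pair $(L_1,L_\infty)$ was left open in [KW95].

Later work has refined this result in other directions. Auer, Cesa-Bianchi, and Gentile [ACG02] removed the need to know $K$, at the price of larger constants. For a given number of trials and bounded outcomes, Cesa-Bianchi [CB99] gave lower bounds, and Gerchinovitz and Yu [GY14] found the minimax additional loss up to logarithmic factors. They also showed that $\ln N$ can be replaced by a smaller logarithm when the number of trials is large. To our knowledge, for large $N$ the bound of Kivinen and Warmuth has remained the best one that holds for all $K$ with no restriction on the outcomes or the number of trials.

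We improve this bound and prove a matching lower bound. For large $K$, the quantity $2\ln 2N$ can be reduced by about $\ln\ln N$. For small $K$, it can be reduced by about $3\ln\ln N$. The transition takes place as $K$ grows from $\ln^3N$ to $\ln^5N$, and we determine it throughout. The leading constant 2 is what one would expect from prediction with expert advice [CBFH+97] and from the geometry of random polytopes [DFM92]. Our main contribution is the second term.

The improvement has two sources. First, an algorithm that knows $K$ also knows how much of its loss budget remains. Using this in the potential function saves $\ln\ln N$. Second, the relative entropy in the analysis of EG$^\pm$ is largest for sparse comparison vectors, but sparse vectors that fit the data well are easy to learn by other means. This saves up to another $2\ln\ln N$.

The results are asymptotic in $N$, and the second saving uses an algorithm that takes quasi-polynomial time.

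## 2 Framework of analysis

At trial $t$, an on-line algorithm $A$ is shown an instance $\mathbf x_t\in\mathbf R^N$ with $\|\mathbf x_t\|_\infty\le X$, predicts $\hat y_t$, and is then shown an outcome $y_t\in\mathbf R$. The prediction may be any function of $\mathbf x_t$ and the earlier trials. For a finite trial sequence $S$, we write $\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2$ and $\mathrm{Loss}(\mathbf u,S)=\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2$. The comparison class is

$$\mathcal U=\{\mathbf u\in\mathbf R^N:\ \|\mathbf u\|_1\le U,\ \mathrm{Loss}(\mathbf u,S)\le K\}.$$

As in [KW95], the algorithm knows $K$, $U$, and $X$. We seek the least $\gamma$ for which it can guarantee

$$\mathrm{Loss}(A,S)\le \mathrm{Loss}(\mathbf u,S)+2UX\sqrt{K\gamma}+U^2X^2\gamma\qquad\text{for all }S\text{ and }\mathbf u\in\mathcal U.\tag{1}$$

This is equivalent to

$$\mathrm{Loss}(A,S)\le(\sqrt K+UX\sqrt\gamma)^2\qquad\text{whenever }\mathcal U\neq\emptyset.\tag{2}$$

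Clearly (1) implies (2). For the converse, append a trial with instance $\mathbf 0$ and outcome $\pm(K-\mathrm{Loss}(\mathbf u,S))^{1/2}$, with the sign opposite to that of the prediction.

Throughout, we write

$$L=\ln2N,\qquad\lambda=\ln L,\qquad\kappa=\frac K{(UX)^2},\qquad\rho=\sqrt{\kappa/L},\qquad r_0=\frac{L^2}{L+\rho},$$

and

$$\Gamma=2L-\lambda-\ln\Big(1+\frac{L^5}{L^3+\kappa}\Big)=2L-\lambda-2\ln\max(1,r_0)+O(1).\tag{3}$$

In the algorithms and proofs we rescale so that $U=X=1$ and $K=\kappa$. We assume that $N$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $[z]_\delta$ for $z$ clipped to the interval $[-\delta,\delta]$.

The lower bounds use the following standard inequalities.

- *Hoeffding* [Hoe63]. For independent fair signs $\sigma_i$, we have $\Pr(|\sum\sigma_ig_i|>s)\le2\exp(-s^2/(2\sum g_i^2))$. The average of $m$ numbers drawn without replacement from a list of numbers in $[-1,1]$ differs from the average of the list by more than $s$ with probability at most $2e^{-ms^2/2}$.
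- *Bounded differences* [McD89]. If each of $r$ independent variables can change a function by at most $F$, the function exceeds its mean by $s$ with probability at most $\exp(-2s^2/(rF^2))$.
- *Matrix Freedman* [Tro11]. Let a martingale of symmetric $D\times D$ matrices start at zero and have increments of operator norm at most $F$. Suppose that its variation, the sum of the conditional expectations of the squared increments, always has norm at most $V$. Then the martingale ever reaches norm $s$ with probability at most $2D\exp(-s^2/(2V+2Fs/3))$.

Several of our ingredients come from earlier work. Solutions of the heat equation have served as potentials for prediction with expert advice [KKW20], also with time measured by accumulated variance [FHP+26]. Minimizing a potential over an offset is familiar from optimized certainty equivalents [BT07]. Replacing a weight vector by a sample of its coordinates is Maurey's method, which was applied to on-line regression in [GY14]. We combine it with chaining of predictors [CBL99, GG15], the product update of [CBMS07], and the negative quadratic term of the square loss, as exploited in [RS14]. Our adversary builds on Berlekamp's conservation of volume [Ber68], which also underlies binomial weighting [CBFHW96] and adaptive covering codes [CE09], and on Horstein's bisection scheme [Hor63, BZ74].

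## 3 The algorithms

We use the reduction of [KW95] that replaces $\mathbf x_t$ by $(\mathbf x_t,-\mathbf x_t)$. Hence, for the upper bounds, the instances lie in $[-1,1]^n$ with $n=2N$, and $\mathbf u$ is a probability vector.

Our algorithm HT has an integer parameter $k$. We call $k$ *admissible* if $k=1$, or if $k$ is a power of 4 with $k\le r_0/\lambda^{22}$. Put

$$\gamma=2L-\lambda-2\ln k+6\ln\lambda,\tag{4}$$

so that $L\le\gamma\le2L$. The algorithm runs two predictors, HG and TP, whose outputs we denote by $\mu_t$ and $p_t$. It predicts

$$\hat y_t=(1-\beta)\mu_t+\beta p_t,$$

where $\beta=0$ if $k=1$ and $\beta=\lambda/L$ otherwise. After seeing the outcome, it gives both predictors the *step*

$$a_t=\frac{\sqrt\gamma}{\sqrt\kappa+\sqrt\gamma}\,(y_t-\hat y_t).$$

The bound (2) says exactly that $\sum_ta_t^2\le\gamma$. If this budget is ever exceeded, the algorithm predicts 0 from then on.

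**The heat gradient predictor HG.** For $\tau\ge0$, define

$$q(\tau,z)=\frac1{\sqrt L}+\frac1{\sqrt{\tau+\lambda^3}}\exp\Big(-\frac{z^2}{2(\tau+\lambda^3)}\Big),\qquad\psi(\tau,z)=e^{z+\tau/2}q(\tau,z+\tau).$$

The predictor keeps the scores $\mathbf s=\sum_{t'<t}a_{t'}\mathbf x_{t'}$ and the remaining budget $\tau=\gamma-\sum_{t'<t}a_{t'}^2$. Its potential is

$$\Psi(\tau,\mathbf s)=\min_{b\in\mathbf R}\Big\{b+B\Big(\sum_{i=1}^n\psi(\tau,s_i-b)\Big)^{1/B}\Big\},\tag{5}$$

where $B\ge 1$ is an absolute constant fixed in Lemma 4. It takes the least minimizer $b$, forms the probability vector $\mathbf w_t$ with $w_{t,i}\propto\partial_z\psi(\tau,s_i-b)$, and outputs $\mu_t=\mathbf w_t\cdot\mathbf x_t$. If $q$ were constant, these would be the weights of EG.

**The tuple predictor TP.** This predictor is a sum of *units*. A unit has a finite index set with a prior $\pi$, a rate $\zeta$, and features $\varphi_t(I)\in[-F,F]$. Its weights start at $\pi$, and it outputs the weighted average of the features. If $\zeta F|a_t|\le\lambda^{-2}$, it multiplies the weight of $I$ by $1+\zeta a_t\varphi_t(I)$. Otherwise it makes no update.

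Let $k=4^J$ and $\delta_j=\lambda^22^{-j}$. For a tuple $I\in\{1,\dots,n\}^{4^j}$, let $\bar x_t(I)$ be the average of $x_{t,i}$ over the entries $i$ of $I$, and let $f_{j,t}(I)=[\bar x_t(I)]_{\delta_j}$. The output $p_t$ is the sum of the outputs of the following $J+1$ units.

1. For each $j=1,\dots,J$, one unit is indexed by the tuples of length $4^j$. It has the uniform prior, $\zeta=\lambda^24^j$, $F=3\delta_j$, and features
$$\varphi_{j,t}(I)=\tfrac14\sum_{l=1}^4f_{j-1,t}(I^l)-f_{j,t}(I),$$
where $I^1,\dots,I^4$ are the four quarters of $I$.
2. The *top unit* is indexed by the tuples of length $k$. It has $\zeta=k$, $F=\delta_J$, and features $f_{J,t}$. Under its prior, the first entry is uniform. Each later entry is uniform with probability $1/2$, and otherwise copies a uniformly chosen earlier entry.

Since $|f_{j,t}|\le1$, we have $|p_t|\le1+2J\le2\lambda$, and therefore $|\hat y_t|\le2$.

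## 4 Motivating the algorithms

This section is informal, and the proofs do not depend on it.

In terms of the steps $a_t$, the analysis of EG gives

$$\sum_ta_t(\mathbf u\cdot\mathbf x_t-\hat y_t)\le L-\mathrm{Ent}(\mathbf u)+\gamma/2,$$

where $\mathrm{Ent}$ is the Shannon entropy. When the budget runs out, the left-hand side is at least $\gamma$. This leads to $\gamma=2L$.

The exponential potential corresponds to a Chernoff bound. A Gaussian tail at $\sqrt{2L}$ standard deviations is smaller than its Chernoff bound by a factor of order $\sqrt L$. The function $q$ recovers this factor, which lowers $\gamma$ by $\ln L$.

There is also a slack of order $\sum_ta_t^4$ in the analysis. To keep it small while $\sum_ta_t^2\approx2L$, the adversary needs about $L^2$ trials. Without noise, the comparison vector must then encode about $L^2$ unpredictable signs. Each nonzero component supplies about $L$ bits, so about $L$ components are needed. With noise, about $r_0$ are needed. This suggests that only vectors with $\mathrm{Ent}(\mathbf u)\ge\ln r_0$ are difficult, which would lower $\gamma$ by a further $2\ln r_0$.

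The top unit turns this counting argument into an algorithm. If $\mathbf u$ has components larger than $1/k$, then a sample of $k$ indices from $\mathbf u$ contains repetitions, and the prior rewards them. Clipping permits the high rate $\zeta=k$. The other units remove the bias that clipping creates.

## 5 Worst-case loss bounds

### 5.1 The basic proof method

We prove (2) by contradiction. Suppose that $\mathrm{Loss}(\mathbf u,S)\le\kappa$ and that the budget is first exceeded at trial $\ell$. Discard the later trials, and multiply $a_\ell$ by the factor $\chi\in[0,1)$ that makes $\sum_{t\le\ell}a_t^2=\gamma$. This changes none of the first $\ell$ predictions. Let $d_t=\mathbf u\cdot\mathbf x_t-\hat y_t$.

**Lemma 1** *In this situation there is a number $E\ge0$ such that*

$$\mathbf a\cdot\mathbf d\ge\gamma+E-3|a_\ell|\qquad\text{and}\qquad\|\mathbf d\|_2^2\le5L+4\rho E.$$

**Proof** Let $\mathbf d'$ be $\mathbf d$ with its last component multiplied by $\chi$, and let $\rho'=\sqrt{\kappa/\gamma}\le\rho$. The components of $(1+\rho')\mathbf a-\mathbf d'$ are the errors $y_t-\mathbf u\cdot\mathbf x_t$, the last one multiplied by $\chi$. Its squared norm is therefore at most $\kappa=\rho'^2\gamma$. Expanding the square gives

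$$\|\mathbf d'-\mathbf a\|_2^2\le2\rho'E,\qquad\text{where }E=\mathbf a\cdot\mathbf d'-\gamma.$$

If $\rho'>0$ this shows $E\ge0$. If $\rho'=0$ it shows $\mathbf d'=\mathbf a$, so $E=0$. Both claims now follow from $|d_\ell|\le3$ and $\|\mathbf d'\|_2^2\le2\gamma+4\rho E$. □

It remains to bound $\mathbf a\cdot\mathbf d$ from above, which we do by amortized analysis. The second inequality of the lemma allows that bound to contain a small multiple of $\|\mathbf d\|_2^2$.

### 5.2 Upper bounds for EG$^\pm$

For comparison, we restate the earlier bound in our notation.

**Theorem 2** ([KW95, Theorem 2]) *With a learning rate tuned to $K$, $U$, and $X$, the algorithm* EG$^\pm$ *satisfies (1) with $\gamma=2L$.*

### 5.3 Upper bounds for HT

Our first main result is the following.

**Theorem 3** *There is an absolute constant $N_0$ such that for all $N\ge N_0$, all $K\ge0$ and $U,X>0$, and every admissible $k$, the algorithm* HT *satisfies*

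$$\mathrm{Loss}(\mathrm{HT},S)\le\mathrm{Loss}(\mathbf u,S)+2UX\sqrt{K\gamma}+U^2X^2\gamma$$

*for every trial sequence $S$ with $\|\mathbf x_t\|_\infty\le X$ and every $\mathbf u\in\mathcal U$, where $\gamma$ is given by (4). For $k=1$ we have $\gamma=2L-\lambda+6\ln\lambda$. For the largest admissible $k$ we have $\gamma\le\Gamma+51\ln\lambda$.*

We begin with some properties of $q$. It satisfies $\partial_\tau q=\frac12\partial_z^2q$. With $\nu(\tau)=\sqrt{\lambda/(\tau+\lambda^3)}\le1/\lambda$, we have

$$|\partial_z^jq|\le C\nu^jq\qquad(1\le j\le4).\tag{6}$$

Indeed, $j$ differentiations multiply the Gaussian term by $(\tau+\lambda^3)^{-j/2}$ and by a polynomial of degree $j$ in $z'=z/\sqrt{\tau+\lambda^3}$. If $z'^2\le4\lambda$, this polynomial is $O(\lambda^{j/2})$. Otherwise its product with $e^{-z'^2/2}$ is $O(1/L)$, which is $O(q)$.

By (6), the function $\psi$ is convex in $z$, and $\partial_z\ln\psi=1+O(1/\lambda)$. In particular, the minimum in (5) is attained and the weights of HG are positive.

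The main step is a bound for a single trial.

**Lemma 4** *Let $B$ be a sufficiently large absolute constant, and let $\mathbf w$ be the weight vector of* HG *in the state $(\tau,\mathbf s)$. For $\mathbf x\in[-1,1]^n$, $\mu=\mathbf w\cdot\mathbf x$, and $a^2\le\tau$, we have*

$$\Psi(\tau-a^2,\mathbf s+a\mathbf x)-\Psi(\tau,\mathbf s)\le a\mu-ca^2\min(1,a^2+\mu^2)+C\nu(\tau)^3a^2.$$

**Proof** Let $b$ be the minimizer used by HG, and put $Z=\sum_i\psi(\tau,s_i-b)$. Draw an index $i$ with probability $\psi(\tau,s_i-b)/Z$, and then a sign $\xi$ with mean $x_i$. Let $z=s_i-b+\tau$. Let $\theta$ and $\theta'$ be the values of $\partial_zq/q$ and $\partial_z^2q/q$ at $(\tau,z)$. Write

$$m=\mathrm E\xi,\qquad\bar\theta=\mathrm E\theta,\qquad v=\mathrm{Cov}(\theta,\xi).$$

Both $\bar\theta$ and $v$ are $O(\nu)$. The stationarity of $b$ and the definition of $\mathbf w$ give

$$Z^{1/B}=\frac1{1+\bar\theta},\qquad\mu=m+\frac v{1+\bar\theta}.\tag{7}$$

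Let $M=\mathrm Ee^{a\xi}=\cosh a+m\sinh a$, and write $m=\tanh\omega$ with $\omega\in[-\infty,\infty]$. Differentiating twice in $a$ shows that

$$\sigma:=\frac{a^2}2+am-\ln M=\int_0^a(a-s)\tanh^2(s+\omega)\,ds.$$

On at least half of the interval between $0$ and $a/2$ we have $|s+\omega|\ge\max(|a|,|\omega|)/8$. Hence

$$ca^2\min(1,a^2+m^2)\le\sigma\le a^2/2.\tag{8}$$

We evaluate the new potential at an offset $b+h$. Let $Z'=\sum_i\psi(\tau-a^2,s_i+ax_i-b-h)$ and $D=a\xi-h-a^2$. Let $\mathrm E^*$ denote expectation after reweighting by $e^{a\xi}/M$. The convexity of $\psi$ gives

$$\frac{Z'}Z\le e^{am-h-\sigma}\,\mathrm E^*\frac{q(\tau-a^2,z+D)}{q(\tau,z)}.\tag{9}$$

Suppose first that $|a|>1$, and take $h=a\mu-\sigma/2$. Then $|D|\le4a^2$, and both partial derivatives of $\ln q$ are $O(1/\lambda)$ everywhere. By (7)–(9), we get $\ln(Z'/Z)\le-\sigma/2+O(a^2/\lambda)\le0$. The potential therefore increases by at most $h$, which proves the claim in this case.

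Suppose now that $|a|\le1$. Take $h=am+Aav$, where $A\ge1$ is an absolute constant chosen below. For large $N$ we have $|Av|\le1$, so $|D|\le4|a|$. Between $(\tau,z)$ and $(\tau-a^2,z+D)$, both $q$ and $\nu$ change by at most a factor of 2. Taylor's theorem, the heat equation, and (6) yield

$$\frac{q(\tau-a^2,z+D)}{q(\tau,z)}=1+\theta D+\frac{\theta'}2(D^2-a^2)+O(\nu^3a^2).$$

Every function of the sign $\xi$ is affine in $\xi$. Applying this to $De^{a\xi}/M$ gives the identity

$$\mathrm E^*[\theta D]=\bar\theta\,\mathrm E^*D+v\Big(a-(2m+a+Av)\frac{a\sinh a}M\Big).$$

Here $a^2/3\le a\sinh a/M\le4a^2$. Also $|a|(|m|+|a|)\le C\sqrt\sigma$ by (8), and so

$$\mathrm E^*D=-Aav-a\int_0^a\tanh^2(s+\omega)\,ds=-Aav+O(\sigma).$$

It follows that

$$\mathrm E^*[\theta D]\le av-A\bar\theta av+C\nu\sigma+C|av|\sqrt\sigma-Aa^2v^2/3.$$

For the second-order term we use $|D^2-a^2|\le5|a|\,|h+a^2|$ to obtain

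$$|\theta'(D^2-a^2)|\le C\nu^2|a|(\sqrt\sigma+A|av|)\le C(\nu\sigma+\nu A^2a^2v^2+\nu^3a^2).$$

None of these constants depends on $A$. Bound $C|av|\sqrt\sigma$ by $\sigma/4+C^2a^2v^2$, choose $A$ large, and then take $N$ large. From (9) and $\ln(1+y)\le y$ we get

$$\ln\frac{Z'}Z\le\Delta:=av\big(1-A(1+\bar\theta)\big)-\frac\sigma2-a^2v^2+C\nu^3a^2.$$

We have $|\Delta|\le1$ and $\Delta^2\le C(A^2a^2v^2+\sigma+\nu^3a^2)$. By (7), the increase in the potential is at most

$$h+\frac{B(e^{\Delta/B}-1)}{1+\bar\theta}\le h+\frac{\Delta+\Delta^2/B}{1+\bar\theta}\le a\mu-\frac{\sigma+a^2v^2}8+C\nu^3a^2,$$

provided that $B$ is large compared with $A^2$. The claim follows from (8) and $\mu^2\le2m^2+8v^2$. □

We next add up the trials. Define

$$G=\sum_ta_t^2\min(1,a_t^2+\mu_t^2),\qquad H=\sum_i(u_i-1/k)_+.$$

Thus $H$ is the part of the weight of $\mathbf u$ that lies above the level $1/k$.

**Lemma 5** *If $\sum_ta_t^2=\gamma$, then for every probability vector $\mathbf u$,*

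$$\sum_ta_t(\mathbf u\cdot\mathbf x_t-\mu_t)\le L+\frac\gamma2-\frac\lambda2-(1-H)\ln k+2\ln\lambda+C-cG.$$

**Proof** Since $q(\gamma,\cdot)\le2/\sqrt L$, the offset $L+\gamma/2-\lambda/2$ shows that $\Psi(\gamma,\mathbf 0)\le L+\gamma/2-\lambda/2+C$. Since $\nu$ is decreasing, the last terms in Lemma 4 add up to at most $C\int_0^\infty\nu^3d\tau=2C$.

Let $\mathbf s$ be the final scores and $b$ the final minimizer, and put $z_i=s_i-b$. The final potential is at least $b$, so

$$\sum_ta_t(\mathbf u\cdot\mathbf x_t-\mu_t)\le\mathbf u\cdot\mathbf z+L+\frac\gamma2-\frac\lambda2+C-cG.$$

By (7), we have $\sum_ie^{z_i}q(0,z_i)\le2$. As $q\ge L^{-1/2}$, this gives $z_i\le\lambda$ for all $i$. For $|z|\le\lambda$ we have $q(0,z)\ge2/\lambda^2$, and hence $\sum_{i:z_i\ge-\lambda}e^{z_i}\le\lambda^2$.

Put $z^*=\ln(\lambda^2/k)\ge-\lambda$. Then $z_i-z^*\le\ln k$ for all $i$, and

$$\mathbf u\cdot\mathbf z-z^*\le\sum_{i:z_i>z^*}\Big(\frac1k+\big(u_i-\tfrac1k\big)_+\Big)(z_i-z^*)\le\frac1k\sum_{i:z_i>z^*}e^{z_i-z^*}+H\ln k\le1+H\ln k.\qquad□$$

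The predictor HG thus loses $H\ln k$ on vectors with large components. The next lemma shows that TP gains $HL$ on them.

**Lemma 6** *If $\sum_ta_t^2=\gamma$, then for every probability vector $\mathbf u$,*

$$\sum_ta_t(\mathbf u\cdot\mathbf x_t-p_t)\le(1-H)L+\frac\gamma2+C\Big(\frac L\lambda+\lambda^{20}kG+\lambda^3\sum_{t:|a_t|\le1}a_t^2\min\big(k(\mathbf u\cdot\mathbf x_t)^2,\lambda^4\big)\Big).$$

**Proof** Consider one unit, with outputs $o_t$. It updates when $|a_t|\le a_0$, where $a_0=1/(\lambda^2\zeta F)\le1$. An update multiplies the total weight by $1+\zeta a_to_t\le e^{\zeta a_to_t}$. For the weight of a single index we use $\ln(1+y)\ge y-(\frac12+\lambda^{-2})y^2$, which holds for $|y|\le\lambda^{-2}$. In a trial without an update, $|a_t|\le a_0^{-3}\min(a_t^2,a_t^4)$. Therefore, for every $I$,

$$\sum_ta_t(\varphi_t(I)-o_t)\le\frac1\zeta\ln\frac1{\pi(I)}+\Big(\frac12+\frac1{\lambda^2}\Big)\zeta\sum_{t:|a_t|\le1}a_t^2\varphi_t(I)^2+2F(\lambda^2\zeta F)^3G.\tag{10}$$

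In each unit, draw the entries of $I$ independently from $\mathbf u$. Since $\delta_0\ge1$, the expected features telescope:

$$\mathrm Ef_{J,t}+\sum_{j=1}^J\mathrm E\varphi_{j,t}=\mathrm Ef_{0,t}=\mathbf u\cdot\mathbf x_t.$$

It therefore suffices to add the expected right-hand sides of (10). The last terms add up to $O(\lambda^{20}kG)$.

The first term is $L/\lambda^2$ for each of the $J\le\lambda$ lower units. For the top unit, $\ln(1/\pi(I))$ is at most $k\ln2k$ plus $L$ times the number of distinct entries of $I$. The expected number of distinct entries is at most $\sum_i\min(ku_i,1)=k(1-H)$. The first terms thus contribute at most $(1-H)L+CL/\lambda$.

For the middle terms, fix $t$ and write $x^*=\mathbf u\cdot\mathbf x_t$. For a tuple of length $4^j$ we have $\mathrm E(\bar x_t-x^*)^2\le4^{-j}$ and $\mathrm E(\bar x_t-x^*)^4\le C16^{-j}$. In the top unit, $|f_{J,t}|\le\min(|x^*|,\delta_J)+|\bar x_t-x^*|$, so

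$$k\,\mathrm Ef_{J,t}^2\le1+\lambda^{-2}+(1+\lambda^2)\min(kx^{*2},\lambda^4).$$

In unit $j$, if $|x^*|>\delta_j/2$, then $\varphi_{j,t}^2\le36\min(x^{*2},\delta_j^2)$. Suppose that $|x^*|\le\delta_j/2$. The unclipped averages cancel in $\varphi_{j,t}$, so only the five clipping errors remain. The square of each is at most $4(\bar x_t-x^*)^4/\delta_j^2$, evaluated on the tuple or the quarter concerned. This has mean $O(4^{-j}\lambda^{-4})$. In both cases,

$$\lambda^24^j\,\mathrm E\varphi_{j,t}^2\le C\lambda^{-2}+C\lambda^2\min(kx^{*2},\lambda^4).$$

Adding over the trials and the units completes the proof. □

**Proof of Theorem 3** Suppose that (2) fails, and take $\mathbf a$, $\mathbf d$, and $E$ as in Lemma 1. We claim that

$$\mathbf a\cdot\mathbf d\le\gamma-\ln\lambda+C-cG+\frac{C\|\mathbf d\|_2^2}{\lambda^{10}(L+\rho)}.\tag{11}$$

For $k=1$ this follows from Lemma 5 and (4).

For $k>1$, we use $\mathbf u\cdot\mathbf x_t=\hat y_t+d_t$ to write

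$$\min\big(k(\mathbf u\cdot\mathbf x_t)^2,\lambda^4\big)\le4k\mu_t^2+4k\beta^2p_t^2+2\lambda^2\sqrt k\,|d_t|.$$

By the Cauchy–Schwarz inequality, the last sum in Lemma 6 is at most $4kG+1+2\lambda^2\sqrt{kG}\,\|\mathbf d\|_2$. Now add the bounds of Lemmas 5 and 6 with weights $1-\beta$ and $\beta$. The terms containing $H$ have a nonpositive sum, because $\beta L=\lambda\ge\ln k$. Using (4), we get

$$\mathbf a\cdot\mathbf d\le\gamma-\ln\lambda+C-cG+\frac{C\lambda^{21}k}LG+\frac{C\lambda^6}L\sqrt{kG}\,\|\mathbf d\|_2.$$

Admissibility gives $\lambda^{21}k/L\le1/\lambda$ and $\lambda^{12}k/L^2\le\lambda^{-10}/(L+\rho)$. Applying the inequality of arithmetic and geometric means to the last term yields (11).

Finally, $|a_\ell|\le1+\sqrt G$. Combining (11) with Lemma 1 gives

$$E\le-\ln\lambda+C+CE/\lambda^{10},$$

which is impossible for $E\ge0$ and large $N$. This proves (2), and hence (1). The largest admissible $k$ is at least $\max(1,r_0)/(4\lambda^{22})$, so the last claim follows from (3). □

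### 5.4 Lower bounds

Our second main result shows that Theorem 3 is tight up to the coefficient of $\ln\lambda$.

**Theorem 7** *There is an absolute constant $N_0$ with the following property. For all $N\ge N_0$, all $K\ge0$ and $U,X>0$, and every on-line algorithm $A$, there are a trial sequence $S$ with $\|\mathbf x_t\|_\infty\le X$ and a vector $\mathbf u$ with $\|\mathbf u\|_1\le U$ such that $\mathrm{Loss}(\mathbf u,S)\le K$ and*

$$\mathrm{Loss}(A,S)\ge\Big(\sqrt K+UX\sqrt{\Gamma-49\ln\lambda}\Big)^2.$$

We return to instances in $[-1,1]^N$. The adversary uses independent fair signs $\varepsilon_1,\dots,\varepsilon_T$, and draws $\varepsilon_t$ after the $t$th prediction.

**Lemma 8** *Suppose that $y_t=m_t+\varepsilon_ta_t$, where $\mathbf x_t$, $m_t$, and $a_t$ are determined before $\varepsilon_t$ is drawn, and $|a_t|\le Y$. Then $\mathrm{Loss}(A,S)\ge\sum_ta_t^2-2Y^2s$ with probability at least $1-e^{-s}$.*

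**Proof** With $e_t=\hat y_t-m_t$, we have $a_t^2-(y_t-\hat y_t)^2=2\varepsilon_ta_te_t-e_t^2$. Since $\cosh z\le e^{z^2/2}$, the exponential of this quantity divided by $2Y^2$ has conditional mean at most 1. Apply Markov's inequality to the product over $t$. □

The *column* of an input variable is its sequence of values $(x_1,\dots,x_T)$, and its *score* is $R_t=\sum_{s\le t}\varepsilon_sx_s$. Given integers $T\ge L^2$ and $1\le r\le L^2$, put

$$\gamma_r=2L-\lambda-2\ln r-4\ln\lambda,\qquad M=\sqrt{\gamma_rT},\qquad\alpha=M/T,\qquad\mathcal E=\big[M,\,M+\sqrt{T/L}\big].$$

A column is a *winner* if $R_T\in\mathcal E$.

Let $T\le T'\le2T$. By Stirling's formula, a simple random walk of $T'$ steps ends at a given point $z\in\mathcal E$ of the right parity with probability at least $cT^{-1/2}\exp(-z^2/(2T')-Cz^4/T^3)$. Here $z^4/T^3=O(1)$ and $z^2/T'=M^2/T'+O(1)$. Hence

$$\Pr(\text{the walk ends in }\mathcal E)\ge cL^{-1/2}e^{-M^2/(2T')}.\tag{12}$$

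For $T'=T$, this is at least $cr\lambda^2/N$. So a group of $\lfloor N/(4r)\rfloor$ columns that win independently with this probability contains a winner, except with probability $e^{-c\lambda^2}$.

**Proof of Theorem 7 for $\kappa\ge L^3$** Let $T=\lceil\max(L^2,\rho)\rceil$ and $r=\lceil\lambda^2T/\rho\rceil$. Since $\rho\ge L$, we have $\gamma_r\ge\Gamma-8\ln\lambda-C$. Let all the components of all the instances be independent fair signs. Let $y_t=Y\varepsilon_t$, where $Y\sqrt T=\sqrt{\gamma_r}+\sqrt{\kappa-\rho}$.

Form $r$ disjoint groups as above, and take the first winner in each. Given $\boldsymbol\varepsilon$ and the existence of these winners, their columns are independent. In each of them the products $\varepsilon_tx_t$ are exchangeable, so the component orthogonal to $\boldsymbol\varepsilon$ has mean zero. That component has norm at most $\sqrt T$. The average of the $r$ orthogonal components therefore has expected norm at most $\sqrt{T/r}$. By bounded differences, its norm is at most $\lambda\sqrt{T/r}\le\sqrt\rho$, except with probability $e^{-c\lambda^2}$.

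Let $\mathbf u$ be uniform on the winners, scaled down so that the vector $(\mathbf u\cdot\mathbf x_t)_t$ has component exactly $\alpha\boldsymbol\varepsilon$ along $\boldsymbol\varepsilon$. Then $\|\mathbf u\|_1\le1$ and $\mathrm{Loss}(\mathbf u,S)\le(Y-\alpha)^2T+\rho=\kappa$.

The construction fails with probability $o(1/L)$. By Lemma 8 with $s=1/L$, there is a realization on which it succeeds and

$$\sqrt{\mathrm{Loss}(A,S)}\ge Y\sqrt T\Big(1-\frac2{LT}\Big)\ge\sqrt\kappa+\sqrt{\gamma_r}-\frac C{\sqrt L}\ge\sqrt\kappa+\sqrt{\gamma_r-C}.$$

Here we used $\sqrt\kappa=\rho\sqrt L$ and $T\ge\rho$. □

### 5.5 Lower bounds for small noise

The preceding construction leaves a squared fitting error of about $T/r$. For $\kappa=0$ we need no fitting error at all, with $r$ only slightly larger than $\sqrt T$. We achieve this by choosing the instances adaptively. Let

$$d=\lceil\lambda^2L\rceil,\qquad d'=\lceil\lambda^8L\rceil,\qquad\vartheta=\lambda^{-8},\qquad r=\lceil\lambda^{20}d\rceil,$$

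and let $T$ be the least multiple of $d$ with $T\ge L^2$. Then

$$\alpha^2=\Theta(1/L),\qquad\alpha^2d=\Theta(\lambda^2),\qquad d/(\vartheta^2r)\le\lambda^{-4}.\tag{13}$$

**Lemma 9** *There is a random strategy that chooses $\mathbf x_t\in[-1,1]^N$, $m_t\in\mathbf R$, and $a_t\in[-2,2]$ before $\varepsilon_t$ is drawn, such that with probability $1-o(1)$ both of the following hold.*

*(A) Some $\mathbf u$ with $\|\mathbf u\|_1\le1$ satisfies $\mathbf u\cdot\mathbf x_t=m_t+\varepsilon_ta_t$ for all $t\le T$.*

*(B) We have $\sum_ta_t\ge M-C\sqrt L$.*

**Proof of Theorem 7 for $\kappa\le L^3$** Use the strategy of Lemma 9 with the outcomes $y_t=m_t+\varepsilon_t(a_t+\sqrt{\kappa/T})$. By (A), $\mathrm{Loss}(\mathbf u,S)=\kappa$. By (B) and the Cauchy–Schwarz inequality,

$$\Big(\sum_t\big(a_t+\sqrt{\kappa/T}\big)^2\Big)^{1/2}\ge\sqrt\kappa+\sqrt{\gamma_r}-C/\sqrt L.$$

Apply Lemma 8 with $s=1$ and $Y=2+\sqrt{\kappa/T}$. Since $Y^2/(\sqrt\kappa+\sqrt L)=O(L^{-1/2})$, some realization satisfies (A) and has $\sqrt{\mathrm{Loss}(A,S)}\ge\sqrt\kappa+\sqrt{\gamma_r-C}$. Finally, $\gamma_r\ge\Gamma-48\ln\lambda-C$. □

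The rest of this section proves Lemma 9. We first construct weights on idealized populations of columns, and at the end sample the actual input variables from these populations.

We call a random quantity *negligible* if its expected absolute value is $O(L^{-D})$ for every fixed $D$, uniformly in its indices. Sums of $L^{O(1)}$ negligible quantities are negligible. A negligible quantity exceeds $L^{-10}$ only with negligible probability.

**Populations and their weights.** The *public* randomness consists of the signs $\varepsilon_t$ and further independent fair signs $\sigma_{t,1},\dots,\sigma_{t,r}$, drawn at the start of trial $t$. A *population* is a rule that generates a column of signs. The entry $x_t$ may depend on the public signs drawn before $\varepsilon_t$ and on *private* randomness, whose law we denote by $P$.

Each population has a length $T'\in\{T,T+d'\}$. Let $h_t(z)$ be the probability that a simple random walk at $z$ at time $t$ lies in $\mathcal E$ at time $T'$. We weight the private randomness by the measure

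$$w_t=\frac{h_t(R_t)}{h_0(0)}\,P.$$

Then

$$w_t=(1+\varepsilon_t\eta_tx_t)\,w_{t-1},\qquad\eta_t=\frac{h_t(R_{t-1}+1)-h_t(R_{t-1}-1)}{2h_{t-1}(R_{t-1})}\in[-1,1],\tag{14}$$

with $\eta_t=0$ if the denominator vanishes. If $x_t$ is a fresh private fair sign, then (14) leaves the integral of every function of the earlier entries unchanged.

In any population, the products $\varepsilon_tx_t$ are independent fair signs. Hence, under $w_t$ averaged over the public randomness, they are the first $t$ steps of a walk conditioned to end in $\mathcal E$. Given the endpoint, these steps form a sample without replacement. Moreover, $\eta_t$ is the conditional mean of the average of steps $t,\dots,T'$ given the earlier steps. It differs from that average by at most $\sqrt{T/L}/(T'-t+1)$. Hoeffding's inequality therefore shows that the following masses are negligible:

$$w_{t-1}\{|\eta_t-\alpha|>\alpha/2\}\qquad(T'=T,\ t\le T-d),\tag{15}$$

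$$w_{t-1}\{|\eta_t-\alpha|>\alpha/\lambda^3\}\quad\text{and}\quad w_T\{R_T<M-2\alpha d'\}\qquad(T'=T+d',\ t\le T).\tag{16}$$

**The main populations.** There are $r$ main populations, with length $T$ and weights $w_t^i$. A member of population $i$ has a private uniform point $\theta\in[0,1]$. For $t\le T-d$, its entry is

$$x_t=\sigma_{t,i}\,\mathrm{sign}(\theta-\theta_{t,i}),$$

where $\theta_{t,i}$ is the least threshold in $[0,1]$ with $\int\eta_t\,\mathrm{sign}(\theta-\theta_{t,i})\,dw^i_{t-1}=0$. Such a threshold exists, since the integral is continuous in the threshold and takes opposite values at 0 and 1. The last $d$ entries are private fair signs.

By (14), each $w_t^i$ is a probability measure. The law of $(\varepsilon_sx_s)_{s\le t}$ under $w_t^i$ depends only on the products $\varepsilon_s\sigma_{s,i}$. These $r$ random laws are therefore independent.

**The reserves.** There are two further populations, the even and the odd *reserve*, with length $T+d'$ and weights $w_t'$ and $w_t''$. Their task is to keep the means of old entries constant under the total weight

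$$W_t=\frac1r\sum_iw_t^i+\vartheta(w_t'+w_t'').$$

Divide the trials into blocks of length $d$. *Episode* $j$ consists of blocks $j-1$ and $j$, and episode 1 consists of block 1 alone. Episode $j$ belongs to the reserve with the parity of $j$. The episodes of one reserve are thus disjoint.

Let $t_0$ be the time just before an episode. Within the episode, the rule of its reserve will depend on earlier entries only through $R_{t_0}$. We call each possible value of $R_{t_0}$ a *cell* of the episode. The weight $v_t$ of a cell is the law of the entries within the episode, multiplied by $\prod_{t_0<s\le t}(1+\varepsilon_s\eta_sx_s)$. The weight of the reserve at time $t$ is then its weight at time $t_0$, continued in each cell by $v_t$.

A cell is *active* if $|\eta_{t_0+1}-\alpha|\le\alpha/\lambda^3$. By (16), the inactive cells have negligible total weight at time $t_0$. In an active cell, the argument for (16), applied to the walk started at time $t_0$, shows that

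$$v_{t-1}\{|\eta_t-\alpha|>2\alpha/\lambda^3\}\quad\text{is negligible.}\tag{17}$$

For a given episode, define for the columns of every population

$$\boldsymbol\xi_t=(1,\ x_{t_0+1}-\alpha\varepsilon_{t_0+1},\ \dots,\ x_t-\alpha\varepsilon_t),$$

so that $\|\boldsymbol\xi_t\|_2^2\le9d$. In each cell, let $Q_t=\int\boldsymbol\xi_t\boldsymbol\xi_t^\top dv_t$. Before each trial, and after the last one, the adversary checks the following conditions for the current episodes.

1. Both reserves have total weight at most 2, and the masses in (15) and (17) are at most $L^{-10}$ wherever they apply.
2. We have $\frac1r\sum_i\int\boldsymbol\xi_t\boldsymbol\xi_t^\top dw_t^i\preceq4I$.
3. In every active cell, $\|Q_t-I\|\le1/2$.

If a check fails, the adversary *gives up*: all later instances and all later $m_t$ and $a_t$ are zero. The estimates below for the reserves concern the process stopped at that time.

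Consider a trial $t\le T-d$ in block $j$ and an active cell of episode $j$. With $\boldsymbol\xi=\boldsymbol\xi_{t-1}$, define

$$\mathbf b_i=\frac1{\alpha r}\int\eta_t\,\mathrm{sign}(\theta-\theta_{t,i})\,\boldsymbol\xi\,dw^i_{t-1},\qquad\tilde Q=\int\frac{\eta_t}\alpha\,\boldsymbol\xi\boldsymbol\xi^\top dv_{t-1},$$

$$g_i=-\vartheta^{-1}\boldsymbol\xi^\top\tilde Q^{-1}\mathbf b_i,\qquad g=\sum_i\sigma_{t,i}g_i.$$

Conditions 1 and 3 give $\|\tilde Q-Q_{t-1}\|=o(1)$, so $\|\tilde Q^{-1}\|\le3$. A member of the cell draws $x_t$ as a private sign with mean $[g]_1$. In all other cases, members of the reserves draw private fair signs, and we put $g_i=g=0$.

The purpose of this rule is the identity

$$\vartheta\int\eta_tg\,\boldsymbol\xi\,dv_{t-1}=-\frac1r\sum_i\int\eta_tx_t\,\boldsymbol\xi\,dw^i_{t-1}.\tag{18}$$

By the Cauchy–Schwarz inequality and conditions 1 and 2, and then by (13), we have

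$$\sum_i\mathbf b_i\mathbf b_i^\top\preceq\frac Cr\,I,\qquad\text{and}\qquad\sum_ig_i^2\le C\lambda^{-4}\ \text{ at every value of }\boldsymbol\xi.\tag{19}$$

The signs $\sigma_{t,i}$ are fresh. By Hoeffding's inequality, the clipping error $g-[g]_1$ is therefore negligible, uniformly in $\boldsymbol\xi$ and in the past.

The first component of (18) is zero by the choice of the thresholds. Consequently, the total weight of every cell, and of both reserves, differs negligibly from 1.

**Lemma 10** *The probability that the adversary gives up is negligible.*

**Proof** There are polynomially many trials, populations, and cells, so we may treat them one at a time. Condition 1 follows from the preceding estimates.

For condition 2, conjugate by a diagonal sign matrix, so that the components of $\boldsymbol\xi_t$ become 1 and $\varepsilon_sx_s-\alpha$. The matrix is now a sum of $r$ independent positive semidefinite matrices of norm at most $9d/r\le9\lambda^{-20}$. Its mean is the second moment matrix of this vector for the conditioned walk. Given the endpoint of the walk, the vector has covariance at most $\frac T{T-1}I$, and its mean has squared norm at most $1+2d/(LT)$. So the mean of the matrix is at most $3I$, and the variation of the centered sum is $O(\lambda^{-20})$. The matrix Freedman inequality gives condition 2.

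For condition 3, fix an active cell and pad $Q_t$ with an identity block to dimension $2d+1$. Initially the matrix is $I$. By (14), up to negligible clipping errors, trial $t$ changes it as follows.

- The block of the old coordinates increases by $\varepsilon_t\sum_i\sigma_{t,i}A_i$, where $A_i=\int\eta_tg_i\,\boldsymbol\xi\boldsymbol\xi^\top dv_{t-1}$.
- The new row and column become $\varepsilon_t\mathbf c_0+\sum_i\sigma_{t,i}\mathbf c_i$, where $\mathbf c_0=\int(\eta_t-\alpha)\boldsymbol\xi\,dv_{t-1}$ and $\mathbf c_i=\int(1-\alpha\eta_t)g_i\boldsymbol\xi\,dv_{t-1}$.
- The new diagonal entry changes by $O(\alpha)$ plus a negligible amount.

The changes of the third kind occur in distinct diagonal positions, so their sum has norm $O(\alpha)$ plus a negligible amount. The first two kinds form a martingale if, for this calculation, we reveal $\varepsilon_t$ and then the $\sigma_{t,i}$ one at a time.

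Condition 3 before the trial implies $\|\int f\boldsymbol\xi\,dv_{t-1}\|_2^2\le\frac32\int f^2dv_{t-1}$ for every function $f$. Hence $\|\mathbf c_0\|_2^2\le C\alpha^2\lambda^{-6}$, and for every unit vector $\mathbf e$,

$$\sum_i\|A_i\mathbf e\|_2^2\le\frac32\int\eta_t^2\sum_ig_i^2\,(\mathbf e\cdot\boldsymbol\xi)^2dv_{t-1}\le C\alpha^2\lambda^{-4}.$$

For $i\ge1$, the vector $\mathbf c_i$ is the image of $\mathbf b_i/\vartheta$ under a matrix of bounded norm that does not depend on $i$. By (13) and (19),

$$\sum_{i=0}^r\mathbf c_i\mathbf c_i^\top\preceq\frac C{\lambda^4d}I,\qquad\text{and hence}\qquad\sum_{i=0}^r\|\mathbf c_i\|_2^2\le C\lambda^{-4}.$$

The square of a symmetric matrix consisting only of a new row and column $\mathbf c$ is $\mathbf c\mathbf c^\top$, together with the entry $\|\mathbf c\|_2^2$ in the new diagonal position. Also $(A+A')^2\preceq2A^2+2A'^2$ for symmetric matrices. Over the at most $2d$ trials of the episode, the variation is therefore at most $C(\alpha^2d\lambda^{-4}+\lambda^{-4})=O(\lambda^{-2})$. Every increment has norm $O(L^{-1/2})$. By the matrix Freedman inequality, the martingale reaches norm $1/4$ with probability at most $Cde^{-c\lambda^2}$. □

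**Lemma 11** *For $s\le T-2d$, the variance of $x_s$ under $w_T^i$ is negligible. For every $s\le T$, on the event that the adversary does not give up, the difference $\int x_s\,dW_T-\int x_s\,dW_s$ is negligible.*

**Proof** Fix $i$ and $s\le T-2d$. For $t\ge s$, let $F_t=w_t^i\{\theta<\theta_{s,i}\}$ and $\Phi_t=\sqrt{F_t(1-F_t)}$. The variance of $x_s$ under $w_t^i$ is $4\Phi_t^2$. By (14), $F_t$ is a martingale with symmetric increments.

Let $s<t\le s+d$, let $f=\min(F_{t-1},1-F_{t-1})$, and let $\iota$ be the mass in (15). The entry $x_t$ is constant on one of the two sides of $\theta_{s,i}$. Hence $|F_t-F_{t-1}|\ge\alpha f/2-2\iota$.

If $\iota\le\alpha f/8$, the increment has magnitude at least $\alpha f/4$. The function $\sqrt{F(1-F)}$ is concave, with second derivative $-\frac14(F(1-F))^{-3/2}$, and $f\ge\Phi_{t-1}^2$. So the conditional mean of $\Phi_t$ is at most $(1-c\alpha^2)\Phi_{t-1}$. If $\iota>\alpha f/8$, this conditional mean is at most $\Phi_{t-1}\le\sqrt{8\iota/\alpha}$.

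It follows that $\mathrm E\Phi_{s+d}$ is at most $e^{-c\alpha^2d}$ plus a negligible amount, and so is negligible. Since $\Phi_t$ is a supermartingale, the first claim follows. For $t\ge s+d$ we also have $\mathrm E(F_T-F_t)^2\le\mathrm E\Phi_t^2$. Thus the mean of $x_s$ in a main population changes negligibly after time $s+d$.

Now let $s$ be any trial, and let $j$ be its block. At a later trial $t\le T-d$ in block $j$ or $j+1$, the entry $x_s$ is a linear combination of the components of $\boldsymbol\xi_{t-1}$. By (14) and (18), one reserve cancels the change that the main populations cause in $\int x_s\,dW$. The errors come from clipping, the inactive cells, and the total weight of the reserve, and all are negligible. The other reserve draws fair signs and causes no change. In the last block, all populations draw fair signs.

From block $j+2$ on, the main populations cause a negligible change by the first part of the proof. The reserves affect $\int x_s\,dW$ only through the total weights of their cells, and these also change negligibly. □

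**Proof of Lemma 9** The actual input variables are the following:

- $\lfloor N/(4r)\rfloor$ independent members of each main population;
- $\lfloor N/4\rfloor$ independent members of each reserve;
- $T$ *unit variables*, the $t$th of which is 1 at trial $t$ and 0 otherwise.

The remaining variables are zero. With $\chi=(1-1/L)/(1+2\vartheta)$, put

$$m_t=\chi\int x_t\,dW_{t-1},\qquad a_t=\chi\int\eta_t\,dW_{t-1}.$$

These are determined before $\varepsilon_t$ is drawn, and $|a_t|\le2$. By (14), $m_t+\varepsilon_ta_t=\chi\int x_t\,dW_t$.

We first prove (A). Condition on public randomness for which the adversary does not give up. Since $w_T^i$ has total weight 1, a member of main population $i$ wins with probability exactly $h_0(0)$, and $w_T^i$ is the law of a winner. By (12), all $r$ groups contain winners, except with negligible probability. Given this event, the first winners of the groups are independent, with laws $w_T^i$.

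In $W_T$, replace each $w_T^i$ by a point mass at its first winner. By Lemma 11, this changes the integrals of $x_1,\dots,x_{T-2d}$ negligibly. It changes the integral of the vector $\boldsymbol\xi_T$ of the last episode by some vector $\mathbf e$, whose first component is zero.

To compensate, multiply $v_T$ in each active cell of the last episode by $1+[g^*]_1$, where

$$g^*=-\vartheta^{-1}\boldsymbol\xi_T^\top Q_T^{-1}\mathbf e.$$

Then $\vartheta\int g^*\boldsymbol\xi_T\,dv_T=-\mathbf e$. At a fixed value of $\boldsymbol\xi_T$, the number $g^*$ is a sum of $r$ independent centered terms of size $O(d/(\vartheta r))$. By conditions 2 and 3, their total variance is $O(d/(\vartheta^2r))=O(\lambda^{-4})$. By Freedman's inequality with $D=1$, the clipping error is negligible.

Thus the compensation cancels $\mathbf e$ and preserves the weight of each cell, up to negligible errors. By Lemma 11, the modified measure has total weight $1+2\vartheta$ and gives each $x_t$ the integral $\int x_t\,dW_t$, again up to negligible errors.

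Each modified reserve has density at most $2/h_0(0)$ with respect to $P$. For the length $T+d'$, the bound (12) gives $Nh_0(0)\ge e^{c\lambda^8}$. Give each actual member of a reserve the weight $\vartheta/\lfloor N/4\rfloor$ times its density. The resulting sums estimate the total weight and the integrals of the $x_t$ without bias, and with variance $O(e^{-c\lambda^8})$.

Give each of the $r$ winners the weight $1/r$, and multiply all the weights by $\chi$. We obtain a vector whose $L_1$ norm is $1-1/L$ and whose product with $\mathbf x_t$ is $m_t+\varepsilon_ta_t$, both up to negligible errors. The unit variables correct the $T$ fitting errors exactly, at a negligible cost in $L_1$ norm. This proves (A).

For (B), Lemma 11 shows that $\sum_t\varepsilon_t\int x_t\,dW_t$ differs negligibly from $\int R_T\,dW_T$. In the main populations, $R_T\ge M$ on the support of $w^i_T$. For the reserves we use (16). Except with negligible probability,

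$$\sum_t(\varepsilon_tm_t+a_t)\ge(1-1/L)M-C\vartheta\alpha d'-1\ge M-C\sqrt L.$$

It remains to bound $\sum_t\varepsilon_tm_t$. In the last block $m_t=0$. Earlier, the main populations contribute to $m_t$ an average of $r$ numbers in $[-1,1]$ with the fresh signs $\sigma_{t,i}$. Up to clipping, an active cell contributes its weight at time $t_0$ times

$$\chi\vartheta\int g\,dv_{t-1}=-\chi\Big(\int\boldsymbol\xi\,dv_{t-1}\Big)^{\!\top}\tilde Q^{-1}\sum_i\sigma_{t,i}\mathbf b_i.$$

By condition 3 and (19), this has mean square $O(1/r)$. The cells have total weight at most 2, so $\mathrm Em_t^2=O(1/r)$. Hence $\mathrm E(\sum_t\varepsilon_tm_t)^2=O(T/r)=o(L)$, and Chebyshev's inequality gives (B). □

## 6 Comparison of the algorithms

### 6.1 Comparison of the worst-case bounds

By Theorems 3 and 7, the best value of $\gamma$ in (1) lies between $\Gamma-49\ln\lambda$ and $\Gamma+51\ln\lambda$. The table compares it with Theorem 2, omitting terms of order $\ln\ln L$.

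| Noise level | Bound for EG$^\pm$ | Optimal value, attained by HT |
|---|---|---|
| $0\le\kappa\le L^3$ | $2L$ | $2L-3\ln L$ |
| $\kappa=L^s$ with $3\le s\le5$ | $2L$ | $2L-(6-s)\ln L$ |
| $\kappa\ge L^5$ | $2L$ | $2L-\ln L$ |

In the noise-free case, the bound on the total loss improves by $(3+o(1))U^2X^2\ln\ln N$. For $\kappa\ge L^5$, the bound on the additional loss improves by $(1+o(1))UX\sqrt{K/(2L)}\,\ln L$.

For Euclidean norms, the optimal value is $\gamma=1$ at every noise level [CBLW96, KW95]. For the pair $(L_1,L_\infty)$, the optimal value depends on $K$, so no single choice of $\gamma$ is best for all noise levels.

### 6.2 Discussion

With $k=1$, the algorithm HT is just HG. It predicts with a weight vector of $L_1$ norm at most $U$, and each trial requires a one-dimensional minimization of a function that takes $O(N)$ operations to evaluate. For large $N$, this algorithm improves on Theorem 2 for every $K$, and it is optimal to second order when $\kappa\ge L^5$.

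For smaller $\kappa$, the full gain uses the tuple predictor, which is nonlinear in the instance and stores $N^{O(k)}$ weights with $k\le L$. We have not optimized the constants, and the value of $N_0$ given by the proofs is far beyond practical dimensions. We also note that our comparison is with the proved bound for EG$^\pm$. We have not determined the exact worst-case loss of EG$^\pm$ itself.

## 7 Conclusion

Three methods lead to the second-order term.

1. A potential that solves the heat equation in the remaining loss budget recovers the factor lost in a Chernoff bound, for steps of any size.
2. A prior on tuples of input variables that rewards repetitions makes sparse comparison vectors easy to learn when they fit well. The difficult vectors then have large entropy.
3. For the lower bound, bisection settles the old entries of most columns quickly. Reserves of small total weight cancel the changes that occur in the meantime, which makes an exact fit possible.

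Several questions remain. We do not know whether the error $O(\ln\ln\ln N)$ can be reduced to $O(1)$. We also do not know whether the noise-free value $2\ln N-(3+o(1))\ln\ln N$ can be attained in polynomial time, or by an algorithm whose predictions are linear in the instance.
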